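# Attainable Targets in Data Poisoning of Support Vector Machines: A Two-Thirds Law and the Limits of Semi-derivative Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-targeted poisoning attack perturbs training data so that the learner returns a model chosen by the attacker. Wang et al. (2025) proposed semi-derivative descent for this task, gave a convergence guarantee for every attainable target under a strong convexity assumption, and tested the method on a support vector machine (SVM). We ask which targets of the SVM are attainable, and whether descent finds them. For $n$ independent training points and a Euclidean budget $\delta$, we prove that the attainable set has radius of order $(\delta^2/n)^{1/3}$ and converges, after rescaling, to an explicit convex body. For a fixed budget, this radius is $n^{1/6}$ times the scale known for smooth losses. One linear program attains each target with asymptotically minimal budget. Under an explicit condition on the regularization, semi-derivative descent needs a budget of order at least $\sqrt n\,\varepsilon$ for a target at distance $\varepsilon$, although order $\sqrt n\,\varepsilon^{3/2}$ suffices. We also classify the interior stationary points of the attack that have nonzero weights. At those that miss the target, the squared weight norm is an even multiple of the SVM penalty.

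**Keywords:** Data poisoning attack; Support vector machine; Attainable target; Semi-derivative

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\bar x,\ x,\ x^k$ | pristine features, poisoned features, features at iteration $k$ |
| $y_i$ | label of point $i$, never altered |
| $\bar a_i,\ a_i$ | the vectors $y_i(\bar x_i,1)$ and $y_i(x_i,1)$ |
| $\theta=(w,b)$ | weights and intercept |
| $\bar\theta,\ \theta^*,\ \theta_0$ | pristine, target and population models |
| $S(x)$ | solution set of the SVM trained on $x$ |
| $C,\ \lambda_n$ | SVM penalty and regularization level $1/(nC)$ |
| $\delta,\ \delta^*(\theta)$ | available budget, least budget that induces $\theta$ |
| $\varepsilon$ | scale of the model displacement |
| $\nu$ | intensity of the data on the population margin |
| $s_+,\ s_-$ | $\max(s,0)$ and $\max(-s,0)$ |

## 1. Introduction

Many learning systems are trained on measurements supplied by their users. Vehicle trajectories in Intelligent Transportation Systems (ITS) are one example. An attacker who can alter such measurements slightly may try to steer the trained model to a chosen target. The operator then needs to know how far a given amount of tampering can move the model.

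Wang et al. (2025) formulate this attack as a bi-level problem with a norm bound on the perturbation. Constraints in the learner can make its solution nondifferentiable in the data, so they descend along semi-derivatives. Their convergence theorem applies to every *attainable* target, meaning one induced by some data within the budget. It assumes that the attack objective is strongly convex in the data. Their application is a soft-margin SVM that detects lane changes.

This leaves two questions about that learner. First, which targets are attainable? Second, does descent reach them when convexity is not assumed? If it does not, a security evaluation based on descent understates the risk.

This paper addresses both questions for the linear SVM with an intercept.

- Theorem 1 determines the attainable set asymptotically, including its shape and constant. The displacement is the two-thirds power of the root-mean-square perturbation.
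- Theorem 2 and Corollary 1 show that descent can need an unbounded multiple of the optimal budget. This occurs on independent samples, however many iterations are run.
- Theorem 3 identifies where descent can stop strictly inside the budget. It holds for arbitrary data.

## 2. Related Works

Biggio et al. (2012) and Mei and Zhu (2015) attack SVMs by differentiating their optimality conditions. Koh and Liang (2017) observed that derivatives of the hinge loss ignore how close a point is to the margin. Theorem 2 turns this defect into a lower bound. The class of algorithms it covers is modeled on the zero-respecting algorithms of Carmon et al. (2020). Exact attacks can also be sought by mixed-integer programming (Sosnin et al., 2026).

Most theory for model-targeted attacks concerns *added* points. Koh et al. (2022) construct such points from the optimality conditions at the target, and Suya et al. (2021) bound how many are needed. Lu et al. (2023) obtain a reachability threshold by pairing the optimality condition with the weight vector. We use both the optimality conditions at the target and this pairing, but our attacker moves existing points and pays for the distance.

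The closest results come from optimal transport. Bartl et al. (2021) compute first-order Wasserstein sensitivities for smooth losses. Blanchet et al. (2022) study the parameters that are optimal for some distribution in a 2-Wasserstein ball around the sample. For twice differentiable losses and a radius corresponding to fixed $\delta$, this set has size $n^{-1/2}$. Its limit under the Euclidean cost is an ellipsoid. The hinge loss is outside their assumptions, and both the rate and the shape change.

Si et al. (2021) project a sample onto a discontinuous fairness constraint for a fixed classifier. They reduce the projection to a linear program and find that it moves points near the discontinuity. That mechanism and the form of our linear program are due to them. Their limit theorem concerns the $n^{-1/2}$ scale and requires the cost of reaching the boundary to have a positive continuous density at zero, which excludes squared distance in our setting. We treat squared distance, a boundary determined by the sample, and all small displacements above $(\log n)/n$, without splitting data points.

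## 3. Background and Problem Formulation

### 3.1 Bi-level Model of the Attack

Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, and let both labels $\pm1$ occur. Write $|\cdot|$ for the Euclidean norm and $\|x\|^2=\sum_i|x_i|^2$. After its slack variables are eliminated, the SVM minimizes

$$\Phi_x(\theta)=\frac{|w|^2}{2C}+\sum_{i=1}^n(1-a_i\cdot\theta)_+ .\tag{1}$$

Its solution set is $S(x)$. All solutions have the same $w$. We call $a_i\cdot\theta$ the *margin* of point $i$, and say that the point is *on the margin* if this number equals $1$.

A vector $\alpha\in[0,1]^n$ is *admissible* if $\alpha_i=1$ whenever $a_i\cdot\theta<1$ and $\alpha_i=0$ whenever $a_i\cdot\theta>1$. With $R(w,b)=(w,0)$,

$$\partial\Phi_x(\theta)=\Big\{R\theta/C-\sum_i\alpha_ia_i:\ \alpha\text{ admissible}\Big\}.\tag{2}$$

If $\theta\in S(x)$, some admissible $\alpha$, called its multipliers, makes this vector zero. Then

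$$\sum_i\alpha_iy_i=0,\qquad |w|^2/C=\sum_i\alpha_i\,a_i\cdot\theta .\tag{3}$$

Fix pristine data $\bar x$ and any $\bar\theta\in S(\bar x)$. Let $\mathcal X\subset\mathbb R^d$ be the set of physically feasible features. The attacker solves

$$\min_{x\in\Omega}G(x),\qquad G(x)=\min_{\theta\in S(x)}|\theta-\theta^*|_Q^2,\qquad \Omega=\{x\in\mathcal X^n:\|x-\bar x\|\le\delta\}.$$

Here $|h|_Q^2=h\cdot Qh$ for a fixed positive definite matrix $Q$. Wang et al. use $Q=I$.

**Definition 1 (Attainable target).** A target is attainable if it belongs to $\mathcal A(\delta)=\bigcup_{x\in\Omega}S(x)$. The least budget for $\theta$ is

$$\delta^*(\theta)=\inf\{\|x-\bar x\|:x\in\mathcal X^n,\ \theta\in S(x)\}.$$

### 3.2 What the Semi-derivative Does Not See

**Definition 2 (Support-respecting attack).** Consider a sequence $(x^k,\theta^k)$ with $\theta^k\in S(x^k)$ that starts at $(\bar x,\bar\theta)$. It is *support-respecting* if $x_i^k=\bar x_i$ unless $\bar a_i\cdot\theta^j\le1$ for some $j<k$. It is a *descent* if $|\theta^k-\theta^*|_Q\le|\bar\theta-\theta^*|_Q$ for all $k$.

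Semi-derivative descent is support-respecting. To see this, suppose, as that method does, that the solution $\theta^k$ is unique. Let point $i$ be unmoved and have margin above $1$. Solutions for nearby data are close to $\theta^k$, so near $x^k$ the mapping $S$ does not depend on $x_i$. Hence the semi-derivative $DG(x^k)(\Delta x)$ does not depend on $\Delta x_i$.

If a feasible unit descent direction had $\Delta x_i\ne0$, deleting that component and renormalizing would give a steeper feasible direction. The steepest direction therefore leaves point $i$ alone. The one-point algorithm of Wang et al., which selects the most sensitive point, does the same. Either method is a descent if its steps do not increase $G$.

## 4. Attainable Targets and the Limits of Descent

### 4.1 The Two-Thirds Law

In Sections 4.1 and 4.2, the dimension is fixed. The pristine data are the first $n$ terms of a sequence of independent copies of $(X,Y)$.

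**Assumption 1.** The measures $P(X\in\cdot\,,Y=y)$ have bounded densities $f_y$ with compact support in the interior of $\mathcal X$.

**Assumption 2.** We have $\lambda_n=1/(nC)\to\lambda\in[0,\infty)$. The function $\frac\lambda2|w|^2+E(1-Y(w\cdot X+b))_+$ has a unique minimizer $\theta_0=(w_0,b_0)$, and $w_0\neq0$.

**Assumption 3.** For each $y$, the density $f_y$ is continuous at almost every point of the hyperplane $\Pi_y=\{\xi:y(w_0\cdot\xi+b_0)=1\}$, and has positive integral over it. Both statements refer to surface measure.

Define a measure $\nu$ on $\mathbb R^{d+1}$ and a matrix $M$ by

$$\int g\,d\nu=\frac1{|w_0|}\sum_{y=\pm1}\int_{\Pi_y}g\big(y(\xi,1)\big)f_y(\xi)\,d\xi,\qquad M=\lambda R+\int aa^{\top}d\nu .$$

The last integral is the population Hessian of the hinge loss (Koo et al., 2008). An affine function that vanishes on subsets of positive surface measure of both hyperplanes is zero. Thus $\int|a\cdot u|\,d\nu>0$ for $u\ne0$, and $M$ is positive definite. We can therefore define a norm and a cubic cost:

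$$|h|_\star=\max_{u\ne0}\frac{u\cdot Mh}{\big(\int|a\cdot u|^{3/2}d\nu\big)^{2/3}},\qquad J(h)=\frac{|h|_\star^3}{3|w_0|^2}.\tag{4}$$

Finally, fix a positive deterministic sequence $\varepsilon=\varepsilon_n$ with

$$\varepsilon\to0,\qquad n\varepsilon/\log n\to\infty .\tag{5}$$

**Theorem 1 (Two-thirds law).** *Under Assumptions 1–3 and (5), the following hold almost surely.*

*(a) For every sequence $h_n\to h$, which may depend on the data,*

$$\frac{\delta^*(\bar\theta+\varepsilon h_n)^2}{n\varepsilon^3}\longrightarrow J(h).$$

*(b) Algorithm 1 in Appendix B induces these targets for all large $n$, with $\|x-\bar x\|^2=(J(h)+o(1))\,n\varepsilon^3$. Its window $\tau$ may be any sequence with $\tau\to0$, $\tau/\varepsilon\to\infty$ and $\tau^2=o(n\varepsilon^3)$.*

*(c) Let $\delta^2=n\varepsilon^3$ and $\mathcal K=\{h:J(h)\le1\}$. For every $\eta\in(0,1)$ and all large $n$,*

$$(1-\eta)\,\mathcal K\ \subset\ \frac{\mathcal A(\delta)-\bar\theta}{(\delta^2/n)^{1/3}}\ \subset\ (1+\eta)\,\mathcal K .$$

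*Proof: see Appendix A.2.*

**Remark.** Part (c) covers all budgets with $(\log n)^{3/2}/n\ll\delta\ll\sqrt n$. A fixed budget moves the SVM by order $n^{-1/3}$. A vanishing budget of order $n^{-1/4}$ already moves it by order $n^{-1/2}$, the scale of sampling error. The proof also shows that the result is unchanged if the target must be the *unique* solution.

The exponent has a simple explanation. Moving the model by $\varepsilon$ requires changing $\sum_i\alpha_ia_i$ by order $n\varepsilon$. About $n\varepsilon$ points lie within $\varepsilon$ of the target margin. Placing one of them on that margin costs about $\varepsilon^2$ and frees its multiplier.

### 4.2 The Budget Needed by Descent

For a unit vector $v=(v_w,v_b)$, put

$$\Gamma(v)=\lambda\,w_0\cdot v_w-\int\big(|v|_Q\,|a|_{Q^{-1}}-a\cdot v\big)\,d\nu .$$

The first term measures the new support vectors needed to enlarge $|w|$. The second measures the points that the margin can meet during a descent.

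**Theorem 2.** *(a) For arbitrary data, every support-respecting attack satisfies*

$$\frac{|w^k|^2-|\bar w|^2}{2C}\le N_k+|w^k|\sqrt n\,\|x^k-\bar x\|,\tag{6}$$

*where $N_k$ counts the indices with $\bar a_i\cdot\bar\theta\ge1$ and $\min_{j\le k}\bar a_i\cdot\theta^j\le1$.*

*Now impose Assumptions 1–3 and (5), and let $\theta^*=\bar\theta+\varepsilon v$. The following hold almost surely.*

*(b) Uniformly over all support-respecting descents and all $k$,*

$$\frac{\|x^k-\bar x\|}{\sqrt n}+\lambda\,|\theta^k-\theta^*|\ \ge\ \Big(\frac{\Gamma(v)}{|w_0|}-o(1)\Big)\varepsilon .\tag{7}$$

*(c) For large $n$, some support-respecting descent reaches $\theta^*$ with budget $O\big(\sqrt n\,(\lambda_n\varepsilon+\varepsilon^{3/2})\big)$.*

**Corollary 1 (Attainable targets that descent misses).** *Under the same assumptions, let $\Gamma(v)>0$ and $\sqrt n\,\varepsilon^{3/2}\ll\delta\ll\sqrt n\,\varepsilon$. Almost surely, $\theta^*$ is attainable for large $n$. Yet every iterate $x^k\in\Omega$ of every support-respecting descent satisfies*

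$$|\theta^k-\theta^*|\ge\Big(\frac{\Gamma(v)}{\lambda|w_0|}-o(1)\Big)|\bar\theta-\theta^*| .$$

*Whenever $\lambda>0$, there is a $Q$ for which $\Gamma>0$ on a nonempty open set of directions.*

*Proofs: see Appendix A.3.*

**Remark.** When $\Gamma(v)>0$, the best support-respecting descent overspends by a factor of exact order $\varepsilon^{-1/2}$. For a fixed budget, it misses attainable targets at every distance $n^{-1/2}\ll\varepsilon\ll n^{-1/3}$. Section 5.1 gives an example with $Q=I$.

### 4.3 Stationary Points

We now allow arbitrary data and any $C>0$, and take $Q=I$. Call an interior point $x$ of $\Omega$ *stationary* if

$$\liminf_{x'\to x}\frac{G(x')-G(x)}{\|x'-x\|}\ge0 .$$

If $G$ is semidifferentiable, this means that $DG(x)(\Delta x)\ge0$ in every direction.

**Theorem 3.** *Let $x$ be interior to $\Omega$, and let $\theta=(w,b)$ be the point of $S(x)$ nearest to $\theta^*$. Suppose that $w\ne0$ and $\theta\ne\theta^*$. Let $q_y$ count the points of class $y$ with margin at most $1$, and put $q=\min(q_+,q_-)$. The following are equivalent:*

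1. *$x$ is stationary.*
2. *$x$ is a local minimizer of $G$.*
3. *$b=b^*$, $\ |w|^2=2Cq$, and $w^*=sw$ for some $s>1$.*

*Proof: see Appendix A.4.*

**Remark.** At these spurious minima, $G=(|w^*|-\sqrt{2Cq})^2$. They do occur when $\Omega$ is large enough. Let $m$ be the smaller class size, and take an integer $q\ge1$ with $2Cq<|w^*|^2\le2Cm$. Define $\theta$ by condition 3. Place $q$ points of each class $y$ at $(y-b)w/|w|^2$ and the others beyond the margin. Then $\theta$ is optimal by (2). The target is also attainable: place every point of class $y$ at $(y-b^*)w^*/|w^*|^2$. Hence $G$ is not convex in general.

## 5. Implementing an Asymptotically Optimal Attack

Algorithm 1 works directly at the target. It computes each point's distance to the target margin and uses a linear program with $d+1$ equality constraints to select the points to project onto it. One further point absorbs the rounding error. No retraining or knowledge of the distribution is needed. The selected points may have had zero semi-derivative on the pristine data.

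### 5.1 A Worked Example

Let $Y$ be a fair sign and let $X=YZ$, where $Z$ is independent of $Y$ and uniform on $[-1,3]\times[-1,1]$. Take $\lambda_n=3/4$, $Q=I$ and $\theta^*=\bar\theta+\varepsilon(1,0,0)$. Appendix C gives

$$\delta^*(\theta^*)^2\sim\frac{1331}{96}\,n\varepsilon^3 .$$

In contrast, semi-derivative descent cannot converge to this target unless $\delta\ge(5/12-o(1))\sqrt n\,\varepsilon$. With any fixed multiple of the optimal budget, its distance to the target stays above $5/9-o(1)$ times the initial distance.

## 6. Concluding Remarks

The attainable set of an SVM is governed by the points near its margin and grows as the two-thirds power of the budget. Semi-derivatives ignore every such point whose margin exceeds $1$. The failure of a descent attack therefore does not certify that a target is out of reach.

Theorem 1 and Theorem 3 include a constant penalty $C$. The polynomial gap in Corollary 1 requires $\lambda>0$. For constant $C$, Theorem 2(c) shows that some support-respecting descent is optimal up to a constant factor. We have not determined whether steepest descent itself is, or what happens when $\lambda>0$ and $\Gamma(v)\le0$. Growing dimension and nonlinear kernels are also left open.

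## Appendix A: Proofs

### Appendix A.1. Preliminary Lemmas

If finite convex functions converge on a dense set to a finite convex function, they converge locally uniformly (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer, all their minimizers consequently converge to it. This justifies the continuity used in Section 3.2. Together with the strong law, it also gives $\bar\theta\to\theta_0$ almost surely.

Assumption 3 implies that margins below $1$ have positive probability at $\theta_0$. Hence there is $c_0>0$ such that, almost surely for large $n$,

$$\text{at least }c_0n\text{ points have }\bar a_i\cdot\bar\theta\le1-c_0.\tag{8}$$

All vectors $\bar a_i$ and the support of $\nu$ lie in a fixed closed ball, to which we restrict the variable $a$. Define

$$r_i(\theta)=\frac{\bar a_i\cdot\theta-1}{\varepsilon},\qquad \mu_\theta(g)=\frac1{n\varepsilon}\sum_ig(\bar a_i,r_i(\theta)),\qquad \mu(g)=\iint g(a,r)\,dr\,d\nu .$$

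**Lemma 1.** *Almost surely, $\mu_{\theta_n}(g)\to\mu(g)$ for every sequence $\theta_n\to\theta_0$ and every bounded Borel function $g$ that vanishes for large $|r|$ and is continuous $\mu$-almost everywhere.*

*Proof.* First let $g$ be Lipschitz with compact support. Choose a bounded neighborhood $U$ of $\theta_0$ on which $|w|\ge|w_0|/2$. By Assumption 1, each summand is nonzero with probability $O(\varepsilon)$, uniformly on $U$. Bernstein's inequality gives

$$P\big(|\mu_\theta(g)-E\mu_\theta(g)|>\eta\big)\le2e^{-cn\varepsilon},\qquad c=c(g,\eta)>0.$$

Both $\mu_\theta(g)$ and its mean are $O(\varepsilon^{-2})$-Lipschitz in $\theta$. An $\varepsilon^3$-net of $U$ has $O(n^{3(d+1)})$ points. By (5) and the Borel–Cantelli lemma, $\sup_U|\mu_\theta(g)-E\mu_\theta(g)|\to0$ almost surely.

Next we evaluate the mean along a deterministic sequence $\theta_n\to\theta_0$. For class $y$, write the feature as $\xi+sw_0/|w_0|$ with $\xi\in\Pi_y$. Changing variables from $s$ to $r$ gives the Jacobian $\varepsilon|w_0|/(w_n\cdot w_0)$. For fixed $(\xi,r)$ we have $s\to0$. Assumption 3 and dominated convergence give $E\mu_{\theta_n}(g)\to\mu(g)$.

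Apply these two conclusions to a countable family of functions $g$ that determines vague convergence. On one event of probability one, $\mu_{\theta_n}\to\mu$ vaguely for every sequence $\theta_n\to\theta_0$. The portmanteau theorem completes the proof. $\square$

From now on we work on an event of probability one where all these statements hold. The remaining arguments are deterministic and also apply along subsequences. Put

$$\chi_i(\theta)=\mathbf 1\{\bar a_i\cdot\theta<1\},\qquad F(\theta)=R\theta/C-\sum_i\chi_i(\theta)\,\bar a_i .\tag{9}$$

**Lemma 2.** *If $h_n\to h$, then $F(\bar\theta+\varepsilon h_n)/(n\varepsilon)\to Mh$.*

*Proof.* By (2), $F(\bar\theta)$ is a sum of bounded vectors over the points with $r_i(\bar\theta)=0$. Lemma 1 shows that there are $o(n\varepsilon)$ such points. Also,

$$\frac{F(\bar\theta+\varepsilon h_n)-F(\bar\theta)}{n\varepsilon}=\lambda_nRh_n+\mu_{\bar\theta}\big(a\,[\mathbf 1\{r<0\}-\mathbf 1\{r<-a\cdot h_n\}]\big).$$

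For any $\eta>0$, replacing $h_n$ by $h$ in the indicator eventually affects only points with $|r+a\cdot h|\le\eta$. Their limiting mass is $O(\eta)$. After the replacement, the bracket integrates over $r$ to $a\cdot h$. Apply Lemma 1 and let $\eta\to0$. $\square$

Let $\Psi(u)=\frac23|w_0|\int|a\cdot u|^{3/2}d\nu$. Maximizing along each ray shows that (4) is equivalent to

$$J(h)=\max_u\{u\cdot Mh-\Psi(u)\}.\tag{10}$$

Write $\sigma(r)=1$ for $r\ge0$ and $\sigma(r)=-1$ for $r<0$.

**Lemma 3.** *Let $\theta_n=\bar\theta+\varepsilon h_n$ with $h_n\to h$, and let $u_n\to u$. Let the data $x=x(n)$ satisfy $\limsup\|x-\bar x\|^2/(n\varepsilon^3)\le B<\infty$. Then any $g_n\in\partial\Phi_x(\theta_n)$ satisfy*

$$\liminf\frac{u_n\cdot g_n}{n\varepsilon}\ge u\cdot Mh-\Psi(u)-B .$$

*Proof.* Evaluate $r_i$ and $\chi_i$ at $\theta_n$. For some $\alpha$ admissible at $(x,\theta_n)$,

$$g_n=F(\theta_n)-\sum_i(\alpha_i-\chi_i)\bar a_i-\sum_i\alpha_i(a_i-\bar a_i).$$

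The last sum has norm at most $\sqrt n\,\|x-\bar x\|=O(n\varepsilon^{3/2})=o(n\varepsilon)$.

Fix $\omega>|w_0|$ and take $n$ so large that $|w_n|\le\omega$. If $\alpha_i\ne\chi_i$, then point $i$ has reached or crossed the margin. In that case $|x_i-\bar x_i|\ge\varepsilon|r_i|/\omega$, and $\alpha_i-\chi_i$ has sign $\sigma(r_i)$ and magnitude at most $1$. Therefore every $i$ satisfies

$$(\alpha_i-\chi_i)\,u_n\cdot\bar a_i\le\frac{|x_i-\bar x_i|^2}{\varepsilon^2}+\Big(\sigma(r_i)\,u_n\cdot\bar a_i-\frac{r_i^2}{\omega^2}\Big)_+ .$$

As functions of $(a,r)$, the last terms converge uniformly and vanish outside a common bounded range of $r$. Moreover,

$$\int\big(\sigma(r)\,u\cdot a-r^2/\omega^2\big)_+dr=\tfrac23\,\omega\,|u\cdot a|^{3/2}.$$

Sum over $i$, divide by $n\varepsilon$, apply Lemmas 1 and 2, and let $\omega\downarrow|w_0|$. $\square$

### Appendix A.2. Proof of Theorem 1

**Lower bound.** Put $\theta^*=\bar\theta+\varepsilon h_n$. Suppose that along a subsequence $\theta^*\in S(x)$ and $\|x-\bar x\|^2\le Bn\varepsilon^3$. Lemma 3 with $g_n=0$, together with (10), gives $B\ge J(h)$.

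**Upper bound.** Let $u$ attain the maximum in (10), and set

$$t(a)=|w_0|\operatorname{sgn}(a\cdot u)\,|a\cdot u|^{1/2}.$$

The first-order condition for $u$ gives

$$\int t(a)\,a\,d\nu=Mh,\qquad J(h)=\frac1{3|w_0|^2}\int|t|^3d\nu .\tag{11}$$

Fix $\eta>0$, evaluate $r_i$ at $\theta^*$, and let

$$\mathcal I=\{i:\ -t(\bar a_i)_--\eta\le r_i\le t(\bar a_i)_++\eta\}.$$

This set has $O(n\varepsilon)$ elements. Their distances $\rho_i$ to the target margin are $O(\varepsilon)$, so they eventually lie within the window $\tau$. For $i\in\mathcal I$, the vectors $p_i$ of Algorithm 1 equal $\sigma(r_i)\bar a_i+O(\varepsilon)$.

Consider the compact convex set

$$Z_n=\Big\{\frac1{n\varepsilon}\sum_{i\in\mathcal I}\beta_ip_i:\ 0\le\beta_i\le1\Big\}.$$

Its support function at $e$ is $(n\varepsilon)^{-1}\sum_{\mathcal I}(e\cdot p_i)_+$. By Lemma 1, this converges to

$$\int\big[(t_++\eta)(e\cdot a)_++(t_-+\eta)(e\cdot a)_-\big]d\nu\ \ge\ e\cdot Mh+\eta\int|e\cdot a|\,d\nu .$$

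Support functions are convex, so the convergence is uniform over unit vectors $e$. The last integral has a positive minimum over these vectors. Thus $Z_n$ eventually contains a fixed ball around $Mh$. By Lemma 2, it contains $F(\theta^*)/(n\varepsilon)$.

The linear program is therefore feasible. Its value is at most

$$\sum_{\mathcal I}\rho_i^2=n\varepsilon^3\Big(\frac1{3|w_0|^2}\int\big[(t_++\eta)^3+(t_-+\eta)^3\big]d\nu+o(1)\Big).$$

Letting $\eta\downarrow0$ and using (11) bounds the value by $(J(h)+o(1))n\varepsilon^3$. Proposition 1 in Appendix B now applies, because (8) supplies the extra point it needs. Its rounding error is $O(\tau^2)=o(n\varepsilon^3)$. All moves tend to zero uniformly, so the output lies in $\mathcal X^n$. This proves (a) and (b).

**Unique solution.** Alternatively, project every point of $\mathcal I$ onto the target margin, at cost $\sum_{\mathcal I}\rho_i^2$. By (2), the convex set $\partial\Phi_x(\theta^*)/(n\varepsilon)$ is then within Hausdorff distance $O(\varepsilon)$ of $F(\theta^*)/(n\varepsilon)-Z_n$. It eventually contains $0$ in its interior, so $S(x)=\{\theta^*\}$.

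**Limit shape.** The function $J$ is continuous and homogeneous of degree three. If either inclusion in (c) failed along a bounded sequence of rescaled targets, a convergent subsequence would contradict (a). It remains to exclude unbounded sequences of attainable targets.

Choose $\Lambda$ such that $\Lambda\,u\cdot Mu>1+\Psi(u)$ for all unit vectors $u$. Suppose that for infinitely many $n$ there are $x\in\Omega$ and $\theta'\in S(x)$ with $|\theta'-\bar\theta|>\Lambda\varepsilon$. Set

$$u_n=\frac{\theta'-\bar\theta}{|\theta'-\bar\theta|},\qquad\theta_n=\bar\theta+\Lambda\varepsilon u_n,$$

and pass to a subsequence with $u_n\to u$. Every $g_n\in\partial\Phi_x(\theta_n)$ satisfies

$$g_n\cdot(\theta'-\theta_n)\le\Phi_x(\theta')-\Phi_x(\theta_n)\le0.$$

Hence $u_n\cdot g_n\le0$. Lemma 3 with $B=1$ gives $\Lambda\,u\cdot Mu\le1+\Psi(u)$, a contradiction. $\square$

### Appendix A.3. Proofs of Theorem 2 and Corollary 1

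**Part (a).** Let $T=\{i:\min_{j\le k}\bar a_i\cdot\theta^j\le1\}$ and $L(\theta)=\sum_i(1-\bar a_i\cdot\theta)_+$. Points outside $T$ are unmoved and have margin above $1$ at $\theta^k$. They contribute neither to (3) nor to $L(\theta^k)$.

An admissible multiplier at margin $m$ satisfies $\alpha m\le\min(m,1)$. Thus (3) gives

$$\frac{|w^k|^2}{C}\le\sum_T\min(a_i^k\cdot\theta^k,1)\le|T|-L(\theta^k)+|w^k|\sqrt n\,\|x^k-\bar x\| .$$

For the pristine multipliers $\bar\alpha$, the same identity gives

$$\frac{|\bar w|^2}{C}+L(\bar\theta)=\sum_i\bar\alpha_i\ge\#\{i:\bar a_i\cdot\bar\theta<1\}=|T|-N_k .$$

Subtracting yields

$$\Phi_{\bar x}(\theta^k)-\Phi_{\bar x}(\bar\theta)+\frac{|w^k|^2-|\bar w|^2}{2C}\le N_k+|w^k|\sqrt n\,\|x^k-\bar x\|.$$

Since $\bar\theta$ minimizes $\Phi_{\bar x}$, this proves (6).

**Part (b).** Every iterate of a descent has the form $\bar\theta+\varepsilon h$ with $|h-v|_Q\le|v|_Q$. The maximum of $-a\cdot h$ over this ellipsoid is $\varphi(a)=|v|_Q|a|_{Q^{-1}}-a\cdot v$. Each point counted by $N_k$ therefore satisfies $0\le r_i(\bar\theta)\le\varphi(\bar a_i)$. This condition does not depend on the descent, and Lemma 1 gives

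$$N_k\le n\varepsilon\Big(\int\varphi\,d\nu+o(1)\Big).$$

For $\theta^k=\bar\theta+\varepsilon h$, the left side of (6) is at least

$$n\varepsilon\lambda_n\,\bar w\cdot h_w\ge n\varepsilon\big(\lambda w_0\cdot v_w-\lambda|w_0|\,|h-v|-o(1)\big).$$

This estimate and $|w^k|=|w_0|+o(1)$ are uniform over the ellipsoid. Substitution in (6) proves (7).

**Part (c).** For $s\in[0,1]$, let $\theta(s)=\bar\theta+s\varepsilon v$. We construct data for which $\theta(s)$ is optimal with the unchanged multipliers $\bar\alpha$.

If $\bar\alpha_i$ is inadmissible at margin $\bar a_i\cdot\theta(s)$, project $\bar x_i$ onto the margin of $\theta(s)$. For such a point, $1$ lies between $\bar a_i\cdot\bar\theta$ and $\bar a_i\cdot\theta(s)$. By Lemma 1 there are $O(n\varepsilon)$ such points, and each moves by $O(\varepsilon)$. These moves have total norm $O(\sqrt n\,\varepsilon^{3/2})$.

The residual $R\theta(s)/C-\sum_i\bar\alpha_ia_i$ now has last coordinate zero and norm $O(n\lambda_n\varepsilon+n\varepsilon^2)$. Add an equal share of it to $a_i$ for each point in (8). These points have $\bar\alpha_i=1$ and move by $O(\varepsilon)$, so their margins stay below $1$. The additional norm is $O(\sqrt n(\lambda_n\varepsilon+\varepsilon^2))$. The resulting data $x(s)$ lie in $\mathcal X^n$, and $\theta(s)\in S(x(s))$.

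Take as iterates, in increasing order, $s=0$, $s=1$, and each $s$ at which $\bar a_i\cdot\theta(s)=1$ for a point with $\bar a_i\cdot\bar\theta>1$. Such a point is moved only after its own crossing time. The sequence is thus a support-respecting descent. $\square$

**Proof of Corollary 1.** Attainability follows from Theorem 1(a), and the distance bound follows from (7).

For the last assertion, take $v=\theta_0/|\theta_0|$ and $Q^{-1}=vv^\top+\kappa^2(I-vv^\top)$. Then $|v|_Q=1$. On the support of $\nu$ we have $a\cdot v=1/|\theta_0|>0$, so $|a|_{Q^{-1}}\le a\cdot v+\kappa|a|$. Hence

$$\Gamma(v)\ge\lambda|w_0|^2/|\theta_0|-\kappa\int|a|\,d\nu,$$

which is positive for small $\kappa>0$. Continuity of $\Gamma$ completes the proof. $\square$

### Appendix A.4. Proof of Theorem 3

Condition 2 clearly implies condition 1. Let $\alpha$ be multipliers at $(x,\theta)$. By (3), the two classes have equal multiplier sums, and

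$$|w|^2/C=\sum_i\alpha_i\,a_i\cdot\theta\le\sum_i\alpha_i\le2q .\tag{12}$$

**Condition 3 implies condition 2.** Equality in (12) means that no margin is below $1$. Since $q\ge1$, each class has a point on the margin. Any change of $b$ then makes the hinge loss positive, so $S(x)=\{\theta\}$.

For $x'$ near $x$, every $\theta'\in S(x')$ is near $\theta$, and margins above $1$ remain above $1$. Applying (12) at $x'$ gives $|w'|^2\le2Cq=|w|^2$. Therefore

$$|\theta'-\theta^*|\ge|w^*|-|w|=|\theta-\theta^*| .$$

**Condition 1 implies condition 3.** Call $e$ *available* if, for small $t>0$, some data $x+O(t)$ have a solution $\theta+te+o(t)$. Stationarity forces $(\theta-\theta^*)\cdot e\ge0$ for every available $e$.

Translating all features makes $\pm(0,1)$ available. Rotating them makes $(e_w,0)$ available for every $e_w\perp w$. Thus $b=b^*$ and $w^*=sw$ for some real $s\ne1$.

It remains to examine $\pm(w,0)$. For $c$ near $1$, the model $(cw,b)$ on data $x'/c$ has the same margins as $\theta$ on $x'$. It is optimal if some $\alpha'$, admissible at $(x',\theta)$, satisfies

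$$\sum_i\alpha_i'y_i=0,\qquad\sum_i\alpha_i'y_ix_i'=w/C+\gamma w,\qquad\text{where }\gamma=(c^2-1)/C .\tag{13}$$

We seek a solution with $x'=x+O(|\gamma|)$.

If some point $i$ had margin below $1$, moving it by $y_i\gamma w$ would solve (13) for either sign of $\gamma$. That would force $s=1$. Hence no such point exists.

Suppose next that there are points $i$ and $j$ on the margin, with $y_i=1$ and $y_j=-1$, whose multipliers can both be changed by $\zeta=\gamma|w|^2/2$. This change preserves the first equation of (13) and adds $\zeta(x_i-x_j)$ to the second sum. Since $w\cdot(x_i-x_j)=2$, the error $\zeta(x_i-x_j)-\gamma w$ is orthogonal to $w$. Cancel it by moving one point with $\alpha_l>0$ parallel to the margin. This move has size $O(|\gamma|)$ and solves (13).

For small $\gamma<0$, such a pair exists because both classes have positive multiplier sums. Thus $(-w,0)$ is available, and $s>1$. Consequently $(w,0)$ is not available, so no pair exists for small $\gamma>0$. In one class $y$, therefore, every point on the margin has multiplier $1$. Then $|w|^2/C=\sum_i\alpha_i=2q_y$, and (12) gives $q_y=q$. $\square$

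## Appendix B: The Margin Projection Attack

**Algorithm 1.** *Input:* labeled pristine data, a target $\theta^*$ with $w^*\ne0$, and a window $\tau>0$.

1. For each $i$, compute
$$m_i=\bar a_i\cdot\theta^*,\qquad\rho_i=\frac{|m_i-1|}{|w^*|},\qquad\hat x_i=\bar x_i-y_i(m_i-1)\frac{w^*}{|w^*|^2}.$$
Put $p_i=y_i(\hat x_i,1)$ if $m_i\ge1$, and $p_i=-\bar a_i$ otherwise.
2. With $F$ as in (9), find an optimal vertex of
$$\min\sum_i\beta_i\rho_i^2\quad\text{s.t.}\quad\sum_i\beta_ip_i=F(\theta^*),\quad 0\le\beta_i\le1,\quad\beta_i=0\text{ if }\rho_i>\tau .$$
3. Set $x_i=\hat x_i$ if $\beta_i>0$, and $x_i=\bar x_i$ otherwise.
4. Let $s=\sum_{i:\,m_i<1,\ \beta_i>0}(1-\beta_i)\rho_i$. Choose $j$ with $m_j<1$ and $\rho_j>\tau$, and move $x_j$ by $-y_js\,w^*/|w^*|$.

*Output:* the poisoned features $x$.

**Proposition 1.** *Suppose that the linear program is feasible, with value $V$, and that the index in Step 4 exists. Then $\theta^*\in S(x)$, no point moves more than $(d+1)\tau$, and*

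$$\|x-\bar x\|^2\le V+(d+1)(d+2)\tau^2.$$

*Proof.* Take $\alpha_i=\beta_i$ if $m_i\ge1$, and $\alpha_i=1-\beta_i$ otherwise. These multipliers are admissible, because projected points lie on the margin and the margin of point $j$ does not increase. After Step 3,

$$\sum_i\alpha_ia_i=\sum_i\beta_ip_i+\sum_{m_i<1}\bar a_i+s\frac{(w^*,0)}{|w^*|}=\frac{R\theta^*}{C}+s\frac{(w^*,0)}{|w^*|}.$$

Step 4 cancels the last term, so $\theta^*\in S(x)$ by (2).

A vertex has at most $d+1$ coordinates strictly between $0$ and $1$. Step 3 therefore costs at most $V+(d+1)\tau^2$. Step 4 costs $s^2\le(d+1)^2\tau^2$. $\square$

## Appendix C: Calculations for the Example

For $1<s<3$, consider $\theta_0=(1/s,0,0)$. The last two coordinates of the population gradient vanish by symmetry. The first is

$$\lambda/s-E[Z_1\mathbf 1\{Z_1<s\}]=\lambda/s-(s^2-1)/8.$$

Thus $\theta_0$ is optimal for $\lambda=s(s^2-1)/8$. The measure $\nu$ is $s/4$ times the law of $(s,Z_2,Y)$. The Hessian $M$ is positive definite, so the minimizer is unique. Assumptions 1–3 hold with $\mathcal X=[-4,4]^2$.

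For $v=(1,0,0)$, the inequality $\sqrt{s^2+z}-s\le z/(2s)$ gives

$$\Gamma(v)\ge\frac{s^2-1}{8}-\frac s4\cdot\frac{E(1+Z_2^2)}{2s}=\frac{s^2-1}{8}-\frac16 .$$

This is positive when $s^2>7/3$, and in particular for $0.26\le\lambda<3$.

At $s=2$ we have $\lambda=3/4$, $|w_0|=1/2$ and $\Gamma(v)\ge5/24$. Hence $\Gamma(v)/|w_0|\ge5/12$ and $\Gamma(v)/(\lambda|w_0|)\ge5/9$.

Finally, $Mv=\frac{11}4v$ and $\int a\,d\nu=v$. A positive multiple of $v$ therefore satisfies the first-order condition in (10), with the constant profile $t=11/4$. Equation (11) gives $J(v)=\frac23(11/4)^3=1331/96$.
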